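\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\bpi}{{\bm\pi}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\hI}{\widehat{\mathcal I}}
\newcommand{\Err}{\mathcal E}
\allowdisplaybreaks

\title{Optimal tracking portfolio at an arbitrary temperature:\\ The exploratory solution and a sharp rate for policy iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper solves the entropy-regularized benchmark tracking problem of Bo, Huang and Yu at every temperature $\gamma>0$. Their policy improvement theorem assumes concavity and transversality conditions, and it produces an optimal policy at one temperature only. We show that a single analytic function generates the value functions and the optimal Gaussian policies at all temperatures, and we find the exact growth threshold for uniqueness in the exploratory HJB equation. The usual Gibbs improvement step can be undefined at policies of arbitrarily small regret. A variance-normalized step is always defined, and it converges globally and quadratically for every discount rate. It reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ iterations, uniformly as the temperature tends to zero, and this order is sharp.

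\vspace{0.1in}
\noindent\textbf{Keywords}: Benchmark tracking, reflected diffusion, exploratory HJB equation, policy iteration, stable manifold, low temperature

\vspace{0.1in}
\noindent\textbf{MSC 2020}: 93E20, 49M15, 91G10
\end{abstract}

\section{Introduction}

A fund is usually judged against an index, and there are several ways to turn this comparison into a control problem. \cite{Browne00} considers goal-reaching criteria, and \cite{YZZ06} penalize the squared tracking error. \cite{BLY21} keep the fund above the benchmark by injecting capital and minimize the discounted injection. \cite{BHY25} carry this formulation to an incomplete market. They regularize it by entropy, following \cite{WZZ20}, and extend the q-learning theory of \cite{JZ23} to the resulting reflected diffusion. Their approach rests on a policy improvement theorem, which assumes smoothness, strict concavity and transversality conditions. They obtain and verify a fixed point only at the temperature $\gamma=\rho/d$, where $\rho$ is the discount rate and $d$ is the number of stocks. For other temperatures even the existence of a classical solution is left open. This restriction matters, because the original tracking problem corresponds to $\gamma\to0$. The obstacle is that a constant temperature destroys homogeneity. In related portfolio problems, \cite{DDJZ26} and \cite{LYYZ26} avoid it by changing the weight of the entropy.

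The convergence of entropy-regularized policy iteration has been studied intensively since. \cite{HWZ25} treat drift control, and \cite{TWZ25} allow a small control in the diffusion when the discount rate is large. \cite{MWZ24} obtain super-exponential rates. For scalar diffusion control, their rate requires a large discount rate and an action whose effect vanishes at infinity. On a finite horizon, \cite{Miao26} and \cite{DWYZ26} remove the smallness condition. The former also proves convergence uniformly in the temperature, and quadratic rates for special one-dimensional models. Closest to our setting, \cite{WZ26} allow linearly growing coefficients on an infinite horizon. For a large discount rate, they obtain algebraic rates that are uniform in the temperature. These works cover general classes of coefficients, but their action sets are bounded. In the tracking problem the actions are unbounded, the Hamiltonian is infinite wherever the second derivative is nonnegative, the state is reflected, and the discount rate is arbitrary.

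The present paper gives a policy improvement theory for the tracking problem at all temperatures. Theorem \ref{thm:solution} constructs the value function and the optimal policy for every $\gamma>0$. It also replaces the transversality conditions by a growth condition with the optimal exponent. Theorem \ref{thm:PIT} gives an improvement step that needs neither concavity nor transversality. Our main convergence result, Theorem \ref{thm:rate}, shows that
\[
\log_2\ln\frac1\varepsilon+C\ln\ln\Big(16+\frac1{\max\{\varepsilon,\gamma\}}\Big)
\]
such steps give accuracy $\varepsilon$ at all states, with $C$ independent of $\gamma\in(0,\bar\gamma]$. For comparison, an algebraic rate gives a power of $1/\varepsilon$. Proposition \ref{prop:example} shows that the uniform order $\ln\ln(1/\varepsilon)$ is sharp for this iteration. The original Gibbs step does have to be modified: it can be undefined at every temperature, although it converges whenever its iterates remain regular (Proposition \ref{prop:gibbs}). All these results concern exact policy evaluation. We make no claim about sampling errors.

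Several ingredients come from earlier work. Dividing the Hamiltonian by the diffusion coefficient before maximizing is an idea of \cite{JMS17}. The view of policy iteration as Newton's method goes back to \cite{BK65} and \cite{PB79}. Our geometric estimate is a quantitative one-dimensional form of the Bellman residual arguments of \cite{Miao26}, \cite{DWYZ26} and \cite{WZ26}. Two ingredients are new here. The first is a scaling that moves the temperature into the Neumann condition of an autonomous equation. The second is a Riccati estimate at low temperature. The usual quadratic estimate becomes effective only when the error is of order $\gamma$, and the Riccati estimate gives doubly exponential progress before that point.

Section \ref{sec:model} recalls the problem, and Section \ref{sec:aux} introduces the scaling. The main results are stated in Section \ref{sec:main}. Section \ref{sec:example} treats linear Gaussian policies and gives the lower bound. The proofs are in Section \ref{sec:proofs}.

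\section{Market Model and Problem Formulation}\label{sec:model}

Let $(W^0,W)$ be a $(1+d)$-dimensional Brownian motion. The $d$ stocks are driven by $W$, with excess return vector $\mu\ne0$ and invertible volatility matrix $\sigma$. The benchmark is a driftless geometric Brownian motion with volatility $\sigma_Z>0$. It is driven by $W^\kappa=\kappa W^0+\sqrt{1-\kappa^2}\,\eta^\top W$, where $0<|\kappa|\le1$ and $|\eta|=1$. Taking the benchmark as num\'eraire, \citet[Section 3]{BHY25} reduce the tracking problem to minimizing $\Ex\int_0^\infty e^{-\rho t}dL_t$, where $\rho>0$ and
\begin{equation}\label{eq:Y}
dY_t=\theta_t^\top\mu\,dt+\theta_t^\top\sigma\,dW_t-\sigma_Z(1+Y_t)\,dW^\kappa_t+dL_t,\qquad Y_0=y\in\R_+:=[0,\infty).
\end{equation}
Here $\theta_t\in\R^d$, $L$ reflects $Y$ at zero, and we keep the notation $(W^0,W)$ under the new measure. We start from this reduced problem. Results of \cite{BHY25} are numbered as in the arXiv version. Set
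\[
\vartheta=\sigma^{-1}\mu,\quad \bar\eta=\sqrt{1-\kappa^2}\,\sigma_Z\eta,\quad \alpha=\tfrac12|\vartheta|^2>0,\quad \beta=\tfrac12\kappa^2\sigma_Z^2>0,\quad b=\bar\eta^\top\vartheta .
\]
The instantaneous variance of $Y$ is $\Sigma(y,\theta)=|\sigma^\top\theta-(1+y)\bar\eta|^2+2\beta(1+y)^2$. Consider the equation
\begin{equation}\label{eq:roots}
bs+\frac{\alpha s}{1-s}-\beta s(1-s)=\rho,\qquad s<1 .
\end{equation}
Its left side is strictly convex, vanishes at $0$, and tends to $+\infty$ at both ends. So it has exactly two roots, which we write as $-k_0<0<k_1<1$. By \citet[Proposition 3.2]{BHY25}, the minimal expected injection is $\mathcal C_0(y)=(1+y)^{-k_0}/k_0$. Their constant $\lambda$ equals $k_0/(1+k_0)$.

A policy is a measurable family $\bpi(\cdot|y)$ of densities on $\R^d$ with finite second moments. It is admissible, written $\bpi\in\Pi$, if the reflected equation
\[
dY_t=\Big(\int\theta^\top\mu\,\bpi(\theta|Y_t)d\theta\Big)dt+\Big(\int\Sigma(Y_t,\theta)\bpi(\theta|Y_t)d\theta\Big)^{1/2}d\bar W_t+dL_t
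\]
has a unique strong solution for every initial state, where $\bar W$ is a scalar Brownian motion. With $\Ent(\nu)=-\int\nu\ln\nu$, define
\[
\mathcal C(y;\bpi)=\Ex\int_0^\infty e^{-\rho t}dL_t,\qquad J(y;\bpi)=\gamma\,\Ex\int_0^\infty e^{-\rho t}\Ent(\bpi(\cdot|Y_t))\,dt-\mathcal C(y;\bpi),
\]
and $v_\gamma(y)=\sup_{\bpi\in\Pi}J(y;\bpi)$. We set $J=-\infty$ if $\mathcal C=\infty$. Otherwise $J$ is well defined in $[-\infty,\infty)$ by Lemma \ref{lem:eval} below.

The q-function of $f\in C^2(\R_+)$ is
\[
q_f(y,\theta)=\theta^\top\mu f'(y)+\tfrac12\Sigma(y,\theta)f''(y)-\rho f(y).
\]
After maximization over densities, the exploratory HJB equation reads
\begin{equation}\label{eq:HJB}
\gamma\ln\int_{\R^d}e^{q_f(y,\theta)/\gamma}\,d\theta=0\quad\text{for }y\in\R_+,\qquad f'(0)=1 .
\end{equation}
The Gibbs map of \citet[Theorem 4.1]{BHY25} is $\I(\bpi)(\theta|y)\propto e^{q_J(y,\theta)/\gamma}$ with $J=J(\cdot;\bpi)$. It is defined only if $J''<0$ on $\R_+$.

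\section{The Auxiliary Autonomous Problem}\label{sec:aux}

We change variables by
\[
p=\frac{\rho}{\gamma d},\qquad x=\ln(1+y),\qquad w=\frac{\sigma^\top\theta}{1+y}-\bar\eta ,
\]
and identify $\bpi(\cdot|y)$ with the density $\nu=\nu(x)$ of $w$. Then $\Ent(\bpi(\cdot|y))=\Ent(\nu)+xd-\ln|\det\sigma|$. Put
\[
c_0=b+\alpha-\beta+\frac\rho2\ln\frac{2\pi\rho}d,\qquad \xi=\frac{c_0}\rho-\frac1d\ln|\det\sigma|,
\]
\[
a_\nu=\beta+\frac12\int|w|^2\nu(w)dw,\qquad B_\nu=b+\int w^\top\vartheta\,\nu(w)dw,\qquad h_\nu=\frac\rho d\Ent(\nu)-c_0 .
\]
Since $a_\nu\ge\beta$ and $|B_\nu|\le|b|+2\sqrt{\alpha a_\nu}$, we have
\begin{equation}\label{eq:ratio}
\sup_\nu\,(|B_\nu|+\rho)/a_\nu<\infty .
\end{equation}

\begin{definition}
A policy is regular if $x\mapsto(a_{\nu(x)},B_{\nu(x)},h_{\nu(x)})$ is bounded and locally Lipschitz on $\R_+$.
\end{definition}

Regular policies are admissible, because their state equations have locally Lipschitz coefficients of linear growth. They need not be Gaussian, and the class does not depend on $\gamma$.

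To $f\in C^2(\R_+)$ we associate its \emph{profile} $U$ and two further functions $P,Q$ of $x$ by
\[
f(y)=\frac{x+\xi+U(x)}p,\qquad P=1+U'=p(1+y)f',\qquad Q=P-P'=-p(1+y)^2f'' .
\]
For $Q>0$ let
\[
F(P,Q)=b(P-1)+\alpha\Big(\frac{P^2}Q-1\Big)-\beta(Q-1)-\frac\rho2\ln Q,\qquad \nu_{P,Q}=\mathcal N\Big(\frac PQ\vartheta,\frac{\rho}{dQ}I_d\Big).
\]
We have $p\,q_f=(b+w^\top\vartheta)P-(\beta+\frac12|w|^2)Q-\rho(x+\xi+U)$. Integrating this and completing the square gives
\begin{align}
p\Big(\int q_f\,\bpi\,d\theta+\gamma\Ent(\bpi)\Big)&=B_\nu P-a_\nu Q+h_\nu-\rho U,\label{eq:scale}\\
B_\nu P-a_\nu Q+h_\nu&=F(P,Q)-\frac\rho d\KL(\nu\|\nu_{P,Q}),&&Q>0,\label{eq:gibbs}\\
p\gamma\ln\int e^{q_f/\gamma}d\theta&=F(P,Q)-\rho U,&&Q>0.\label{eq:partition}
\end{align}
The last integral is infinite if $Q\le0$. If $Q>0$, the density proportional to $e^{q_f/\gamma}$ corresponds to $\nu_{P,Q}$.

The function $F(P,\cdot)$ decreases from $+\infty$ to $-\infty$, and $F_Q\le-\beta$. Let $G(u,P)>0$ be the solution $Q$ of $F(P,Q)=\rho u$. Then \eqref{eq:HJB} is equivalent to
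\begin{equation}\label{eq:system}
U'=P-1,\qquad P'=P-G(U,P),
\end{equation}
together with $P(0)=p$. The system \eqref{eq:system} is autonomous and does not contain $\gamma$. To study it, define
\[
G_\nu(u,P)=\frac{B_\nu P+h_\nu-\rho u}{a_\nu},\qquad G_0(u,P)=\sup_\nu\frac{B_\nu P-\rho u}{a_\nu}.
\]
From now on $c,C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on the market parameters and $\rho$. The supremum norm is denoted by $\|\cdot\|$.

\begin{lemma}\label{lem:G}
\begin{itemize}
\item[(i)] $G$ is real analytic, globally Lipschitz and decreasing in $u$. Its gradient is $(-\rho/a_\nu,B_\nu/a_\nu)$ evaluated at $\nu=\nu_{P,G(u,P)}$. For every $\nu$,
\begin{equation}\label{eq:gap}
G(u,P)-G_\nu(u,P)=\frac{\rho}{d\,a_\nu}\KL(\nu\|\nu_{P,G(u,P)})\ge0 .
\end{equation}
\item[(ii)] With $z=bP-\rho u$, we have $G_0(u,P)=\big(z+\sqrt{z^2+4\alpha\beta P^2}\big)/(2\beta)$ and
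\[
G_0(u,P)-C\ln(2+|u|+|P|)\le G(u,P)\le G_0(u,P)+C .
\]
\item[(iii)] For every $\bar u$ there is $c=c(\bar u)>0$ such that $G(u,P)\ge c(1+|P|)$ for all $u\le\bar u$ and $P\in\R$.
\end{itemize}
\end{lemma}

By (ii), the functions $G_0(\pm1,\cdot)$ are smooth and Lipschitz on $\R$, with positive second derivatives. Write
\[
g_\nu(s)=\frac{B_\nu s+\rho}{a_\nu},\qquad g(s)=G_0(-1,s)=\sup_\nu g_\nu(s).
\]
Equation \eqref{eq:roots} gives $g(k_0)=k_0+k_0^2$ and $G_0(1,k_1)=k_1-k_1^2$, as well as
\begin{equation}\label{eq:square}
a_\nu\big(k_0+k_0^2-g_\nu(k_0)\big)=\frac{k_0(1+k_0)}2\int\Big|w-\frac\vartheta{1+k_0}\Big|^2\nu(w)dw .
\end{equation}
The tangent line to $g$ at $s>0$ is
\begin{equation}\label{eq:tangent}
T_s(t)=\frac{(b+2\alpha m)t+\rho}{\beta+\alpha m^2},\qquad m=\frac s{g(s)} .
\end{equation}
Indeed, $T_s(s)=g(s)$, and $T_s\le g$ because $T_s$ is the limit of $g_\nu$ for $\nu=\mathcal N(m\vartheta,\varepsilon I_d)$ as $\varepsilon\to0$.

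For a regular policy define
\[
\A_\nu f=f''+\Big(\frac{B_\nu}{a_\nu}-1\Big)f'-\frac\rho{a_\nu}f .
\]
Thus $a_\nu\A_\nu+\rho$ is the generator of $X=\ln(1+Y)$. We write $C_b^2$ for the functions on $\R_+$ that are bounded together with their first two continuous derivatives.

\begin{lemma}\label{lem:linear}
Let $\nu$ be a regular policy, and let $R$ be bounded and continuous. In (i) and (ii) the constants may also depend on an upper bound for $a_\nu$.
\begin{itemize}
\item[(i)] The problem $\A_\nu\phi=0$, $\phi'(0)=-1$ has a unique solution $\phi\in C_b^2$. It satisfies $\phi(x)\ge e^{-k_0x}/k_0$ and $c\le\omega:=-\phi'/\phi\le k_0$.
\item[(ii)] The problem $-\A_\nu f=R$, $f'(0)=0$ has a unique solution $f\in C_b^2$, and $\|f\|\le\|a_\nu R\|/\rho$. If $R\ge0$, then $0\le f(x)\le C\int_0^\infty e^{-c|x-z|}R(z)dz$.
\item[(iii)] If $R\ge0$, then $|f'|\le Cf$, and for all $\varepsilon\in(0,1]$ and $x\in\R_+$,
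\[
\int_0^\infty e^{-\varepsilon|x-z|}R(z)dz\le C\int_0^\infty e^{-\varepsilon|x-z|}f(z)dz .
\]
Here $C$ does not depend on the policy.
\end{itemize}
\end{lemma}

The next lemma shows that smoothness and transversality need not be assumed.

\begin{lemma}\label{lem:eval}
\begin{itemize}
\item[(i)] Let $\bpi\in\Pi$ with $\mathcal C(y;\bpi)<\infty$. Let $f$ have a profile $U\in C_b^2$ and satisfy $f'(0)=1$. Then $\Ex[e^{-\rho T}f(Y_T)]\to0$ as $T\to\infty$, and
\[
p\big(J(y;\bpi)-f(y)\big)=\Ex\int_0^\infty e^{-\rho t}(B_\nu P-a_\nu Q+h_\nu-\rho U)(X_t)\,dt\in[-\infty,\infty).
\]
\item[(ii)] If $\bpi$ is regular, then $\mathcal C(y;\bpi)=\phi(x)$, and the profile of $J(\cdot;\bpi)$ is
\begin{equation}\label{eq:split}
U^\nu=-H-(p-1)\phi,\qquad\text{where}\quad-\A_\nu H=\frac\rho{d\,a_\nu}\KL(\nu\|\nu_{1,1}),\quad H'(0)=0,\quad H\in C_b^2 .
\end{equation}
Moreover, for every $U\in C_b^2$,
\begin{equation}\label{eq:diff}
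-\A_\nu(U^\nu-U)=G_\nu(U,P)-Q .
\end{equation}
In particular, $Q=G_\nu(U,P)$ when $U=U^\nu$.
\end{itemize}
\end{lemma}

\section{Policy Improvement at an Arbitrary Temperature}\label{sec:main}

\subsection{The optimal policy and its martingale characterization}

Let $k$ be the positive root of $(\alpha+\beta+\rho/2)k(1+k)=(b+2\alpha)k+\rho$.

\begin{theorem}[Verification Theorem]\label{thm:solution}
There is a decreasing real analytic function $\Phi:\R\to\R$, independent of $\gamma$, with $\Phi(0)=0$ and $\Phi'(0)=-1/k$, that has the following properties. The function $\Psi(t)=1-kt\Phi'(t)$ is an increasing bijection from $\R$ onto $(0,\infty)$, the function $\Upsilon(t)=\Psi(t)+kt\Psi'(t)$ is positive, and $\rho\Phi=F(\Psi,\Upsilon)$. For every $\gamma>0$, with $t(y)=\Psi^{-1}\big(\frac{\rho}{\gamma d}\big)(1+y)^{-k}$, we have:
\begin{itemize}
\item[(i)] The value function is
\[
v_\gamma(y)=\frac{\gamma d}\rho\Big(\ln(1+y)+\xi+\Phi(t(y))\Big).
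\]
It solves \eqref{eq:HJB}, and $v_\gamma''<0<v_\gamma'$.
\item[(ii)] The Gaussian policy
\[
\bpi^*(\cdot|y)=\mathcal N\Big((1+y)(\sigma\sigma^\top)^{-1}\Big(\frac{\Psi(t(y))}{\Upsilon(t(y))}\mu+\sigma\bar\eta\Big),\ \frac{\rho(1+y)^2}{d\,\Upsilon(t(y))}(\sigma\sigma^\top)^{-1}\Big)
\]
is optimal, and it is the only regular fixed point of $\I$. For every $\bpi\in\Pi$ with $\mathcal C(y;\bpi)<\infty$,
\begin{equation}\label{eq:regret}
v_\gamma(y)-J(y;\bpi)=\gamma\,\Ex\int_0^\infty e^{-\rho t}\KL\big(\bpi(\cdot|Y_t)\,\|\,\bpi^*(\cdot|Y_t)\big)dt .
\end{equation}
\item[(iii)] Every $C^2$ solution $f\ne v_\gamma$ of \eqref{eq:HJB} satisfies $\liminf_{y\to\infty}|f(y)|/y^{k_1}>0$. There are infinitely many solutions with $f(y)=O(y^{k_1})$.
\item[(iv)] If $\gamma\le\rho/(2d)$, then $0\le\mathcal C(y;\bpi^*)-\mathcal C_0(y)\le C\gamma\ln\frac\rho{\gamma d}$ for all $y\in\R_+$.
\end{itemize}
\end{theorem}

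The case $\gamma=\rho/d$ is the single point $t=0$, where we recover Theorems 4.1(iii) and 5.1 of \cite{BHY25}. We do not claim that $\Phi$ is elementary, but it has to be computed only once for all temperatures. Part (iii) yields a martingale characterization of optimality, in the manner of \cite{JZ23} and \citet[Theorem 4.3]{BHY25}, without transversality conditions.

\begin{corollary}\label{cor:mart}
Let $\hat J\in C^2(\R_+)$ satisfy $\hat J(y)=o(y^{k_1})$. Let $\hat q$ be continuous with $\int e^{\hat q(y,\theta)/\gamma}d\theta=1$ for all $y$. Then $(\hat J,\hat q)=(v_\gamma,q_{v_\gamma})$ if and only if, for every $y\in\R_+$ and every constant action $\theta$ in \eqref{eq:Y}, the process
\[
e^{-\rho t}\hat J(Y_t)-\int_0^te^{-\rho s}\hat q(Y_s,\theta)\,ds-\int_0^te^{-\rho s}dL_s
\]
is a local martingale. The statement is false if $o(y^{k_1})$ is replaced by $O(y^{k_1})$.
\end{corollary}

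\subsection{Policy iteration and its rate of convergence}

The map $\I$ turns $e^{q_J/\gamma}$ into a density by subtracting a constant from $q_J$. We subtract a multiple of the variance instead. For a regular policy $\bpi$ with $J=J(\cdot;\bpi)$, set
\[
\hI(\bpi)(\theta|y)=\exp\Big\{\frac1\gamma\Big(q_J(y,\theta)-\frac{\ell(y)}2\Sigma(y,\theta)\Big)\Big\},
\]
where $\ell(y)$ is chosen so that the total mass is one. This is an entropy-regularized instance of the scaled iteration of \cite{JMS17}. Besides the q-function, it uses only $\Sigma$, the rate of quadratic variation of the state.

\begin{theorem}[Policy Improvement Theorem]\label{thm:PIT}
Let $\gamma>0$, and let $\bpi$ be regular. Then $\ell(y)$ exists, is unique and is nonnegative, and $\hI(\bpi)$ is a regular Gaussian policy. Moreover $J(\cdot;\hI(\bpi))\ge J(\cdot;\bpi)$, and the two functions coincide if and only if $\bpi=\bpi^*$.
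\end{theorem}

Write $\|f\|_{(2)}=\sup_{y\ge0}\big(|f|+(1+y)|f'|+(1+y)^2|f''|\big)$.

\begin{theorem}[Convergence Theorem]\label{thm:rate}
Fix $\bar\gamma>0$. Let $\gamma\in(0,\bar\gamma]$, let $\bpi_0$ be any regular policy, and put
\[
\bpi_{n+1}=\hI(\bpi_n),\qquad J_n=J(\cdot;\bpi_n),\qquad \Err_n=\|v_\gamma-J_n\|.
\]
The constants below may depend on $\bar\gamma$, but not on $\gamma$ or $\bpi_0$.
\begin{itemize}
\item[(i)] For all $n\ge0$, we have $\Err_n\le2e^{-cn}\Err_0$ and
\[
\|v_\gamma-J_{n+1}\|_{(2)}+\gamma\sup_{y\ge0}\KL\big(\bpi_{n+1}(\cdot|y)\|\bpi^*(\cdot|y)\big)\le\frac C\gamma\,\Err_n^2 .
\]
\item[(ii)] For every $M>0$ there is $C_M$ with the following property. If $\Err_0\le M$ and $\varepsilon\in(0,1/e]$, then $\Err_n\le\varepsilon$ whenever
\[
n\ge\log_2\ln\frac1\varepsilon+C_M\ln\ln\Big(16+\frac1{\max\{\varepsilon,\gamma\}}\Big).
\]
\end{itemize}
\end{theorem}

For a fixed $\bpi_0$, the initial error $\Err_0$ is bounded over $\gamma\in(0,\bar\gamma]$, by \eqref{eq:split} and Theorem \ref{thm:solution}(i). So (ii) applies to every fixed regular starting policy. Part (i) alone would give a single logarithm in place of the double logarithm in the second term.

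We next describe the behaviour of the unmodified map.

\begin{proposition}\label{prop:gibbs}
Let $\gamma>0$.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there is a regular Gaussian policy $\bpi$ with $\|v_\gamma-J(\cdot;\bpi)\|\le\varepsilon$ for which $\I(\bpi)$ is undefined.
\item[(ii)] If $\bpi_0$ is regular and all the iterates $\bpi_{n+1}=\I(\bpi_n)$ are defined and regular, then $J_n=J(\cdot;\bpi_n)$ increases to $v_\gamma$ locally uniformly.
\item[(iii)] Given $\bar\gamma$, there are $c,C$ with the following property. If $\gamma\le\bar\gamma$, $\bpi_0$ is regular and $\|v_\gamma-J_0\|_{(2)}\le c\gamma$, then the hypothesis of (ii) holds, and
\[
\|v_\gamma-J_{n+1}\|_{(2)}\le\frac C\gamma\|v_\gamma-J_n\|_{(2)}^2\le\frac12\|v_\gamma-J_n\|_{(2)} .
\]
\end{itemize}
\end{proposition}

\section{An Explicit Example}\label{sec:example}

\cite{BHY25} start their iteration from the \emph{linear Gaussian} policies $\mathcal N(c_1(1+y),c_2(1+y)^2)$, with $c_1\in\R^d$ and $c_2$ positive definite. These are the Gaussian policies for which $\nu$ does not depend on $x$. In \eqref{eq:split} we then have
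\begin{equation}\label{eq:constant}
H=\frac1d\KL(\nu\|\nu_{1,1}),\qquad\phi(x)=\frac{e^{-\tau x}}\tau,
\end{equation}
where $\tau=\tau(\nu)$ is the positive root of $\tau+\tau^2=g_\nu(\tau)$. By \eqref{eq:square}, $\tau(\nu)<k_0$, and
\begin{equation}\label{eq:near}
k_0-\tau(\nu)\le C\delta\qquad\text{for }\nu=\mathcal N\Big(\frac\vartheta{1+k_0},\delta I_d\Big),\quad0<\delta\le1 .
\end{equation}

\begin{proposition}\label{prop:example}
\begin{itemize}
\item[(i)] $\I(\bpi)$ is defined for every linear Gaussian policy $\bpi$ if and only if $\gamma\le\frac\rho d\big(1+\frac1{k_0}\big)$.
\item[(ii)] For every linear Gaussian $\bpi_0$ there is $C=C(\bpi_0)$ such that the errors in Theorem \ref{thm:rate} satisfy
\[
\liminf_{\gamma\to0}\Err_n\ge\exp(-C2^n)\qquad\text{for all }n\ge0 .
\]
Hence at least $\log_2\ln(1/\varepsilon)-\log_2C$ iterations are needed to reach accuracy $\varepsilon$ for all $\gamma\in(0,\bar\gamma]$.
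\end{itemize}
\end{proposition}

As an illustration, take the parameters of \citet[Section 5]{BHY25}: $d=\sigma=\eta=1$, $\mu=\sigma_Z=\rho=0.2$ and $\kappa=0.5$. Then $k_0\approx10.2$, and the threshold in (i) is about $0.22$. At $\gamma=\rho/d$, the coefficient of $\mu$ in the mean of $\bpi^*$ is $1+k_0\approx11.2$ times that of the optimal unregularized portfolio. A much lower temperature is therefore needed to approximate that portfolio.

\section{Proofs}\label{sec:proofs}

We prove the results in the order in which they were stated. The subscript $\nu$ is dropped when the policy is clear.

\begin{proof}[Proof of Lemma \ref{lem:G}]
(i) Analyticity follows from the implicit function theorem. Taking $Q=G(u,P)$ in \eqref{eq:gibbs} gives \eqref{eq:gap}. So $G$ is the maximum of the affine functions $G_\nu$, attained at $\nu_{P,G(u,P)}$. This gives the gradient, and \eqref{eq:ratio} gives the Lipschitz bound.

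(ii) Letting $a_\nu\to\infty$ shows that $G_0\ge0$. For $Q>0$ we have $\sup_\nu(B_\nu P-a_\nu Q)=bP+\alpha P^2/Q-\beta Q$. Thus $G_0\le Q$ if and only if $\beta Q-\alpha P^2/Q\ge z$, which proves the formula. By \eqref{eq:gap},
\begin{equation}\label{eq:hbound}
h_\nu/a_\nu\le G(0,0)\qquad\text{for all }\nu,
\end{equation}
and the upper bound follows. For the lower bound we may assume $G<G_0$. Subtract the identities
\[
\beta G_0-\frac{\alpha P^2}{G_0}=z,\qquad\beta G-\frac{\alpha P^2}G=z-(b+\alpha-\beta)-\frac\rho2\ln G .
\]
This gives $\beta(G_0-G)\le C+\frac\rho2\ln G\le C\ln(2+|u|+|P|)$.

(iii) We have $G(u,P)\ge G(\bar u,P)>0$. By (ii), $G(\bar u,P)/|P|\to G_0(0,\pm1)>0$ as $P\to\pm\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
A positive function $\phi$ solves $\A\phi=0$ if and only if $\omega=-\phi'/\phi$ solves
\begin{equation}\label{eq:riccati}
\omega'=\omega+\omega^2-g_{\nu(x)}(\omega).
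\end{equation}
The right side is nonnegative at $\omega=k_0$ by \eqref{eq:square}. It is negative at a small $\omega=c>0$, since $g_\nu(c)\ge\rho/\|a\|-Cc$. So $[c,k_0]$ is invariant as $x$ decreases. Solve \eqref{eq:riccati} backward from $\omega(j)=k_0$, and let $j\to\infty$ along a subsequence. This gives a solution $\omega:\R_+\to[c,k_0]$. The function $\phi(x)=\omega(0)^{-1}\exp(-\int_0^x\omega)$ has the properties in (i). Its uniqueness will follow from (ii).

For $f\in C_b^2$ put $D=f+f'/\omega$. By \eqref{eq:riccati}, $\omega D'=\A f+(\rho/a)D$. Since $D$ is bounded and $\rho/(a\omega)\ge c$, the problem in (ii) is equivalent to
\[
D(x)=\int_x^\infty\exp\Big(-\int_x^z\frac\rho{a\omega}\Big)\frac{R(z)}{\omega(z)}\,dz,\qquad f'+\omega f=\omega D,\qquad f(0)=D(0).
\]
This gives existence and uniqueness in $C_b^2$. If $R\ge0$, then
\[
0\le D(x)\le C\int_x^\infty e^{-c(z-x)}R(z)dz,\qquad0\le f(x)\le e^{-cx}D(0)+k_0\int_0^xe^{-c(x-s)}D(s)ds .
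\]
Fubini's theorem gives the kernel bound. The bound on $\|f\|$ follows from positivity, because $-\A1=\rho/a$.

For (iii), note first that $f'=\omega(D-f)\ge-k_0f$. By \eqref{eq:ratio}, we can choose $K$ with $K(K-1+B_\nu/a_\nu)\ge\rho/a_\nu$ for all $\nu$. Then $E=f'-Kf$ satisfies $E(0)\le0$ and $E'\le(1-B/a-K)E$. Hence $E\le0$, and $|f'|\le Cf$. It follows that $R\le-f''+Cf$. With $\chi(z)=e^{-\varepsilon|x-z|}$, integration by parts gives $\int R\chi\le\int f'\chi'+C\int f\chi\le C\int f\chi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eval}]
(i) It\^o's formula gives $dX=(B-a)dt+\sqrt{2a}\,d\bar W+dL$, and we have $B-a\le C-a/2$. Apply It\^o's formula to the nonnegative process $e^{-\rho t}X_t$, localize, and use monotone convergence. We obtain
\[
\Ex\int_0^\infty e^{-\rho t}\Big(\rho X_t+\frac12a(X_t)\Big)dt\le x+\frac C\rho+\mathcal C(y;\bpi)<\infty .
\]
By \eqref{eq:hbound}, the positive part of the discounted entropy is therefore integrable. Also, the stochastic integrals in It\^o's formula for $e^{-\rho t}X_t$ and $e^{-\rho t}f(Y_t)$ are square integrable martingales, and the finite variation parts have integrable total variation. So $\Ex[e^{-\rho T}X_T]$ has a limit. The limit is zero, because this function of $T$ is integrable. Since $U$ is bounded, $\Ex[e^{-\rho T}f(Y_T)]\to0$. Using $f'(0)=1$, we get
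\[
-f(y)=\Ex\int_0^\infty e^{-\rho t}\int q_f(Y_t,\theta)\bpi(\theta|Y_t)\,d\theta\,dt+\mathcal C(y;\bpi).
\]
Add $J(y;\bpi)$ to both sides and use \eqref{eq:scale}.

(ii) It\^o's formula for $e^{-\rho t}\phi(X_t)$ gives $\mathcal C(y;\bpi)=\phi(x)$. Since $F(1,1)=0$, identity \eqref{eq:gibbs} shows that every $U\in C_b^2$ satisfies
\[
G_\nu(U,P)-Q=\A_\nu U-\frac\rho{d\,a_\nu}\KL(\nu\|\nu_{1,1}).
\]
This proves \eqref{eq:diff} for the function $U^\nu$ defined in \eqref{eq:split}. For $U=U^\nu$ we have $P(0)=p$, and the integrand in (i) vanishes. So $U^\nu$ is the profile of $J(\cdot;\bpi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:solution}]
\emph{Step 1: construction of $\Phi$.} The vector field $\mathcal V$ of \eqref{eq:system} is analytic and globally Lipschitz. So its flow $\varphi_x$ is analytic and defined for all $x\in\R$. The point $(0,1)$ is an equilibrium with Jacobian
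\[
\begin{pmatrix}0&1\\ \rho/a&1-B/a\end{pmatrix},\qquad a=\alpha+\beta+\frac\rho2,\quad B=b+2\alpha .
\]
It is a saddle, with stable eigenvalue $-k$ and eigenvector $(-1/k,1)$.

We use the analytic stable manifold theorem in the following form (see \citealp{CFL05}). Let an analytic planar field $\mathcal V$ have a saddle with stable eigenvalue $-k$ and eigenvector $\mathbf e$. Then there is an analytic curve $\mathcal K$, defined near $t=0$, such that $\mathcal K(0)$ is the saddle, $\mathcal K'(0)=\mathbf e$ and $-kt\mathcal K'(t)=\mathcal V(\mathcal K(t))$.

The formula $\mathcal K(t)=\varphi_{-x}(\mathcal K(te^{-kx}))$, with $x$ large, extends $\mathcal K=(\Phi,\Psi)$ analytically to $\R$. The equation for $\mathcal K$ says that $\Psi=1-kt\Phi'$ and $\Upsilon=G(\Phi,\Psi)$. In particular $\Upsilon>0$ and $\rho\Phi=F(\Psi,\Upsilon)$.

Fix $t\in\R$ and let $(U,P,Q)(x)=(\Phi,\Psi,\Upsilon)(te^{-kx})$. Then $(U,P)$ solves \eqref{eq:system}, and the policy $\nu=\nu_{P,Q}$ is regular. Since $(e^{-x}P)'=-e^{-x}Q<0$ and $e^{-x}P\to0$, we have $\Psi(t)=P(0)>0$. Differentiating \eqref{eq:system} in $t$ shows that $f(x)=e^{-kx}\Phi'(te^{-kx})\in C_b^2$ solves $\A_\nu f=0$ with $f'(0)=\Psi'(t)$. By Lemma \ref{lem:linear}, $f=-\Psi'(t)\phi$. As $f(x)<0$ for large $x$, we conclude that $\Psi'(t)>0$ and $\Phi'(t)=f(0)<0$.

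It remains to find the range of $\Psi$. Follow the orbits $(U,P)(x)=\mathcal K(\pm e^{-kx})$ as $x\to-\infty$. Suppose that $\Psi(+\infty)$ is finite. It exceeds $1$, so $U\to-\infty$, $G(U,P)\to\infty$ and $P'\to-\infty$. This contradicts the convergence of $P$. Suppose that $\Psi(-\infty)>0$. It is less than $1$, so $U\to+\infty$, $G(U,P)\to0$ and $P'\to\Psi(-\infty)>0$. This is again a contradiction. Hence $\Psi(\R)=(0,\infty)$.

\emph{Step 2: verification.} Let $(U^*,P^*,Q^*)$ be the solution above with $t=\Psi^{-1}(p)$, and let $\nu_*=\nu_{P^*,Q^*}$. In the original variables $\nu_*$ is $\bpi^*$. The function with profile $U^*$ solves \eqref{eq:HJB}. Its first derivative is positive and its second is negative, because $P^*,Q^*>0$. By \eqref{eq:gibbs}, the integrand in Lemma \ref{lem:eval}(i) equals $-\frac\rho d\KL(\nu\|\nu_*)$. This proves (i), \eqref{eq:regret} and the optimality of $\bpi^*$. It also shows that $\I(\bpi^*)=\bpi^*$.

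If $\bpi$ is any regular fixed point of $\I$, its profile satisfies $\nu=\nu_{P,Q}$ and $Q=G_\nu(U,P)$. By \eqref{eq:gibbs}, $F(P,Q)=\rho U$. So $J(\cdot;\bpi)$ solves \eqref{eq:HJB} and has logarithmic growth. Part (iii), proved next, gives $J(\cdot;\bpi)=v_\gamma$, and hence $\bpi=\bpi^*$.

\emph{Step 3: proof of (iii).} In this step constants may depend on $\gamma$ and on the solution considered. The solutions of \eqref{eq:HJB} correspond to the orbits $(U,P)$ of \eqref{eq:system} with $P(0)=p$, and there is one for each value of $U(0)$. Let $U(0)\ne U^*(0)$, and choose the sign in $f=\pm(U-U^*)$ so that $f(0)>0$. Then $f'(0)=0$ and $f''=f'-\bar G_uf-\bar G_Pf'$. Here $(\bar G_u,\bar G_P)$ is the average of $\nabla G$ over the segment joining the two orbits at $x$. As long as $f>0$, the ratio $s=f'/f$ satisfies
\[
s'=s-s^2-\bar G_u-\bar G_Ps,\qquad s(0)=0 .
\]
The coefficients are bounded and $\bar G_u<0$. So $s$ is positive and bounded for $x>0$, and $f$ stays positive. By Lemma \ref{lem:G}(i), $\bar G_u+\bar G_Ps\le G_0(1,s)$. Therefore
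\[
s'\ge\Theta(s):=s-s^2-G_0(1,s).
\]
The function $\Theta$ is smooth and strictly concave, and it vanishes at $0$ and $k_1$. Thus $\Theta>0$ on $(0,k_1)$ and $\Theta'(k_1)<0$. Comparison from $x=1$ onward gives $s\ge k_1-Ce^{-cx}$, so $f\ge ce^{k_1x}$. This is the first claim.

Now let $U(0)>U^*(0)$. Since $(U^*,P^*)$ and $s$ are bounded, Lemma \ref{lem:G} gives
\[
G(U,P)-G(U^*,P^*)\ge G_0(f,f')-C\ln(2+f).
\]
By the lower bound on $f$, it follows that $s'\le\Theta(s)+Ce^{-cx}\le\Theta'(k_1)(s-k_1)+Ce^{-cx}$. Hence $(s-k_1)^+$ is integrable, and $f\le Ce^{k_1x}$.

\emph{Step 4: proof of (iv).} Here $p\ge2$. Let $\phi_*$ be the function $\phi$ of $\nu_*$. The lower bound is in Lemma \ref{lem:linear}(i). Take $\nu$ as in \eqref{eq:near} with $\delta=1/p$. Its constant $H$ in \eqref{eq:constant} is at most $C\ln p$. Using \eqref{eq:split} with $H\ge0$ for $\nu_*$, and then optimality, we get
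\begin{equation}\label{eq:Ustar}
(p-1)\phi_*\le-U^*\le-U^\nu\le(p-1)\frac{e^{-k_0x}}{k_0}+C\ln p .
\end{equation}
Dividing by $p-1$ gives the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mart}]
By It\^o's formula, the process is a local martingale if and only if
\[
\int_0^te^{-\rho s}(q_{\hat J}-\hat q)(Y_s,\theta)\,ds+(\hat J'(0)-1)\int_0^te^{-\rho s}dL_s
\]
vanishes identically. Suppose that it does for all $(y,\theta)$. Starting at $y>0$ and differentiating at $t=0$ gives $\hat q=q_{\hat J}$, which extends to $y=0$ by continuity. For $y=0$ and $\theta=0$, the process $1+Y$ is a reflected geometric Brownian motion, so $L\not\equiv0$. Hence $\hat J'(0)=1$. The converse is immediate. Given the normalization of $\hat q$, the martingale condition therefore says exactly that $\hat q=q_{\hat J}$ and $\hat J$ solves \eqref{eq:HJB}. Both claims now follow from Theorem \ref{thm:solution}(iii).
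\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:PIT}]
Let $U=U^\nu$. Subtracting $\frac\ell2\Sigma$ from $q_J$ replaces $Q$ by $\hat Q=Q+p(1+y)^2\ell$. By \eqref{eq:partition}, the total mass is one exactly when $\hat Q=G(U,P)$. This determines $\ell$. It is nonnegative because
\[
R:=\hat Q-Q=G(U,P)-G_\nu(U,P)\ge0 .
\]
The new policy is $\hat\nu=\nu_{P,\hat Q}$. It is regular, since $(U,P)$ is bounded and $C^1$, and $G$ is smooth and positive. By \eqref{eq:gap}, $G_{\hat\nu}(U,P)=\hat Q$. So \eqref{eq:diff} gives
\begin{equation}\label{eq:step}
-\A_{\hat\nu}(U^{\hat\nu}-U)=R,\qquad(U^{\hat\nu}-U)'(0)=0 .
\end{equation}
Thus $U^{\hat\nu}\ge U$, and the two functions coincide if and only if $R\equiv0$. By \eqref{eq:gap} and \eqref{eq:gibbs}, $R\equiv0$ is equivalent to $Q>0$ and $\nu=\nu_{P,Q}$. This says that $\bpi$ is a fixed point of $\I$, that is, $\bpi=\bpi^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
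An index $n$ refers to $\bpi_n$ and an asterisk to $\bpi^*$. Put
\[
e_n=U^*-U_n\ge0,\qquad\delta_n=U_{n+1}-U_n\ge0,\qquad\hat Q_n=G(U_n,P_n),\qquad R_n=\hat Q_n-Q_n\ge0 .
\]
Then $\Err_n=\|e_n\|/p$ and $e_n'(0)=\delta_n'(0)=0$. From \eqref{eq:step}, \eqref{eq:diff} and \eqref{eq:gap},
\begin{equation}\label{eq:three}
-\A_{n+1}\delta_n=R_n,\qquad-\A_*e_n\le R_n,\qquad-\A_ne_n=\frac\rho{d\,a_n}\KL(\nu_n\|\nu_*).
\end{equation}
We have $p\ge p_0:=\rho/(\bar\gamma d)$, and so $U_n\le U^*\le\Phi(\min\{0,\Psi^{-1}(p_0)\})$. Lemma \ref{lem:G}(iii) gives
\begin{equation}\label{eq:uniform}
\hat Q_n\ge c(1+|P_n|),\qquad Q^*\ge c(1+|P^*|).
\end{equation}
Since $a_{\nu_{P,Q}}=\beta+\alpha P^2/Q^2+\rho/(2Q)$, it follows that $a_*\le C$ and $a_n\le C$ for $n\ge1$. Lemma \ref{lem:linear} thus applies to these policies with constants independent of $n$, $\gamma$ and $\bpi_0$.

\emph{Step 1: the geometric estimate.} By the first two relations in \eqref{eq:three} and Lemma \ref{lem:linear}(ii)--(iii),
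\[
e_n(x)\le C\int_0^\infty e^{-c|x-z|}R_n(z)dz\le C\int_0^\infty e^{-c|x-z|}\delta_n(z)dz .
\]
Sum over $n<N$. Since $e_N\le e_n$ and $\sum_n\delta_n\le e_0$, we obtain $N\|e_N\|\le C\|e_0\|$. Fix $N\ge2C$. Restarting the iteration at $\bpi_n$ gives
\begin{equation}\label{eq:geo}
\|e_{n+N}\|\le\tfrac12\|e_n\|,\qquad n\ge0 .
\end{equation}

\emph{Step 2: the quadratic estimate.} Let $\bar Q\ge c(1+|P|)$, $m=P/\bar Q$ and $r=Q^*/\bar Q$. The formula for the relative entropy of two Gaussian laws reads
\begin{equation}\label{eq:KL}
\frac\rho d\KL(\nu_{P,\bar Q}\|\nu_{P^*,Q^*})=\frac\rho2(r-1-\ln r)+\frac\alpha{Q^*}\big(P-P^*+m(Q^*-\bar Q)\big)^2 .
\end{equation}
We have $|m|\le C$ and $r-1-\ln r\le(r-1)^2/r=(Q^*-\bar Q)^2/(Q^*\bar Q)$. Hence
\begin{equation}\label{eq:KLbound}
\KL(\nu_{P,\bar Q}\|\nu_*)\le C\big(|P-P^*|+|\bar Q-Q^*|\big)^2 .
\end{equation}
The last relation in \eqref{eq:three} and Lemma \ref{lem:linear}(iii) give $|P_n-P^*|=|e_n'|\le Ce_n$ for all $n\ge0$. As $G$ is Lipschitz, also $|\hat Q_n-Q^*|\le Ce_n$. So $\KL(\nu_{n+1}\|\nu_*)\le Ce_n^2$. Now apply Lemma \ref{lem:linear} to the last relation in \eqref{eq:three} at index $n+1$, and read off $e_{n+1}''$ from that equation. We get
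\begin{equation}\label{eq:quad}
\|e_{n+1}\|+\|e_{n+1}'\|+\|e_{n+1}''\|\le C_1\|e_n\|^2 ,
\end{equation}
where we may take $C_1\ge1/p_0$. In the original variables, Steps 1 and 2 prove (i).

\emph{Step 3: the iterates at low temperature.} From now on constants may also depend on $M$. In Steps 3 and 4 we assume $p\ge2$ and put $\Lambda=\ln(2+p)$. The aim is to prove
\begin{equation}\label{eq:low}
\|e_n\|\le Cp\exp(-c2^n)+C^n\Lambda,\qquad n\ge1 .
\end{equation}

We have $1\le P^*\le p$, $|U^*|\le Cp$ by \eqref{eq:Ustar}, and $e_n+|e_n'|\le Cp$. Hence $|U_n|+|P_n|+\hat Q_n\le Cp$. Formula \eqref{eq:KL} with $(1,1)$ in place of $(P^*,Q^*)$, together with \eqref{eq:uniform}, gives $\KL(\nu_n\|\nu_{1,1})\le C\Lambda$ for $n\ge1$. By Lemma \ref{lem:linear}, the functions in \eqref{eq:split} then satisfy $H_n\ge0$ and $H_n+|H_n'|\le C\Lambda$.

Set $\psi_n=(p-1)\phi_n$, so that $U_n=-\psi_n-H_n$ and $P_n=1+\omega_n\psi_n-H_n'$. For $n\ge1$ we obtain
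\begin{equation}\label{eq:cone}
\big|(U_n,P_n)-\psi_n\cdot(-1,\omega_n)\big|\le C\Lambda,\qquad\psi_{n+1}\le\psi_n+C\Lambda ,
\end{equation}
where the second inequality uses $U_{n+1}\ge U_n$. The function $G_0$ is Lipschitz and positively homogeneous, so Lemma \ref{lem:G}(ii) gives
\begin{equation}\label{eq:Qhat}
|\hat Q_n-\psi_ng(\omega_n)|\le C\Lambda .
\end{equation}
Write $g_{n+1}=g_{\nu_{n+1}(x)}$. By \eqref{eq:ratio}, \eqref{eq:hbound} and \eqref{eq:cone},
\[
\hat Q_n=G_{\nu_{n+1}}(U_n,P_n)\le\psi_ng_{n+1}(\omega_n)+C\Lambda .
\]
Therefore the line $g_{n+1}$ is almost tangent to $g$ at $\omega_n$:
\begin{equation}\label{eq:greedy}
0\le g(\omega_n)-g_{n+1}(\omega_n)\le C\Lambda/\psi_n .
\end{equation}

\emph{Step 4: the Riccati estimate.} By \eqref{eq:tangent}, the concave function $T_{k_0}(s)-s-s^2$ is positive at $0$ and vanishes at $k_0$. Since $g\ge T_{k_0}$, there is $c_2>0$ such that
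\[
g(s)-s-s^2\ge c_2(k_0-s),\qquad0\le s\le k_0 .
\]
Let $C_2=\max_{[-k_0,k_0]}g''$ and $K=C_2/c_2$. Let $s_1\in(0,k_0)$ be the uniform lower bound for $\omega_1$ from Lemma \ref{lem:linear}(i). Define the numbers
\[
r_1=k_0-s_1,\qquad r_{n+1}=\frac{Kr_n^2}{1+Kr_n},\qquad s_n=k_0-r_n .
\]
The sequence $r_n$ decreases to $0$ and $Kr_{n+1}\le(Kr_n)^2$. So $r_n\le C\exp(-c2^n)$. We claim that there are numbers $M_n$, with $M_1=\Lambda$ and $M_{n+1}=C(\Lambda+M_n)$, such that
\begin{equation}\label{eq:claim}
\psi_n'+s_n\psi_n=(s_n-\omega_n)\psi_n\le M_n\quad\text{on }\R_+ .
\end{equation}

This is clear for $n=1$. Assume it for $n$, fix $x$, and put
\[
\hat\omega=\max\{\omega_n(x),s_n\},\qquad r=k_0-\hat\omega\in[0,r_n],\qquad\Delta=g-g_{n+1}.
\]
The function $\Delta$ is nonnegative on $\R$, it has a uniform Lipschitz constant, and $\Delta''=g''$. By \eqref{eq:claim}, $\hat\omega-\omega_n\le M_n/\psi_n$. So \eqref{eq:greedy} gives
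\[
\Delta(\hat\omega)\le\zeta:=C(\Lambda+M_n)/\psi_n(x).
\]
Taking a second difference at $\hat\omega$, we get
\[
\Delta(k_0)\le2\Delta(\hat\omega)-\Delta(\hat\omega-r)+C_2r^2\le2\zeta+C_2r^2 .
\]
The concave function $\Gamma(s)=g_{n+1}(s)-s-s^2$ therefore satisfies
\[
\Gamma(0)>0,\qquad\Gamma(\hat\omega)\ge c_2r-\zeta,\qquad\Gamma(k_0)\ge-C_2r^2-2\zeta .
\]
Average the last two bounds with weights $Kr/(1+Kr)$ and $1/(1+Kr)$. The terms in $r^2$ cancel, so $\Gamma\ge-2\zeta$ at the point $k_0-Kr^2/(1+Kr)$. Since $r\le r_n$, the number $s_{n+1}$ lies between $0$ and this point. Concavity gives $\Gamma(s_{n+1})\ge-2\zeta$. Also $|\Gamma(s_{n+1})|\le C$ by \eqref{eq:ratio}. Using \eqref{eq:cone}, we conclude that at every $x$,
\begin{equation}\label{eq:source}
\psi_{n+1}\big(s_{n+1}+s_{n+1}^2-g_{n+1}(s_{n+1})\big)\le C(\psi_n+\Lambda)\min\Big\{1,\frac{\Lambda+M_n}{\psi_n}\Big\}\le C(\Lambda+M_n).
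\end{equation}
For any constant $s>0$, the equation $\A_{n+1}\psi_{n+1}=0$ shows that the bounded function $Z=\psi_{n+1}'+s\psi_{n+1}$ solves
\begin{equation}\label{eq:Z}
-sZ'+\frac\rho{a_{n+1}}Z=\omega_{n+1}\psi_{n+1}\big(s+s^2-g_{n+1}(s)\big).
\end{equation}
Take $s=s_{n+1}$ and integrate from infinity. Since $a_{n+1}\le C$ and $0<\omega_{n+1}\le k_0$, the bound \eqref{eq:source} gives $Z\le C(\Lambda+M_n)$. This proves \eqref{eq:claim}, and $M_n\le C^n\Lambda$.

At $x=0$ we have $\psi_n'=-(p-1)$, so \eqref{eq:claim} gives $\psi_n(0)\le(p-1+M_n)/s_n$. Integrating \eqref{eq:claim} then gives $\psi_n(x)\le((p-1)e^{-s_nx}+M_n)/s_n$. On the other hand, $U^*\le-(p-1)\phi_*\le-(p-1)e^{-k_0x}/k_0$. Hence
\[
e_n=U^*+\psi_n+H_n\le(p-1)\Big(\frac{e^{-s_nx}}{s_n}-\frac{e^{-k_0x}}{k_0}\Big)+\frac{M_n}{s_1}+C\Lambda\le Cp\,r_n+C^n\Lambda ,
\]
which is \eqref{eq:low}.

\emph{Step 5: counting iterations.} Let $l=\ln\ln(16+1/\gamma)\ge1$. We first find $n_1\le Cl$ with $C_1\|e_{n_1}\|\le1/e$. If $p\le2$, this follows from \eqref{eq:geo} and $\|e_0\|\le2M$. If $p>2$, choose $n\le Cl$ with $p\exp(-c2^n)\le1$. Then \eqref{eq:low} gives $\|e_n\|\le e^{Cl}$, and by \eqref{eq:geo} at most $Cl$ further steps suffice. By \eqref{eq:quad} and $C_1p\ge1$,
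\[
\Err_n\le C_1\|e_n\|\le\exp(-2^{n-n_1}),\qquad n\ge n_1 .
\]
Let $c_3\in(0,1)$ be a small constant to be chosen. If $\gamma\ge c_3\varepsilon^2$, then $l\le C\ln\ln(16+1/\max\{\varepsilon,\gamma\})$, and (ii) follows from the last display.

Suppose that $\gamma<c_3\varepsilon^2$. Then $p\ge2$ if $c_3$ is small. Divide \eqref{eq:low} by $p$, and choose $1\le n\le\log_2\ln(1/\varepsilon)+C$ so that the first term is at most $\varepsilon/2$. Since $\Lambda/p\le C\gamma^{3/4}$, the second term is at most
\[
C\big(\ln(1/\varepsilon)\big)^Cc_3^{3/4}\varepsilon^{3/2},
\]
with $C$ independent of $c_3$. For $c_3$ small, this is at most $\varepsilon/2$ for all $\varepsilon\in(0,1/e]$. As $\Err_n$ is nonincreasing, (ii) follows in this case too.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gibbs}]
We keep the notation $e_n,\delta_n,\hat Q_n,R_n$. The inequality $R_n\ge0$ and the last two relations in \eqref{eq:three} hold for any regular policy $\nu_n$.

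(i) Choose $\bar\nu=\mathcal N(0,sI_d)$ with $s$ so small that $G_{\bar\nu}(U^*(0),p)<0$. For $\delta\in(0,1)$, let $\nu(x)$ be the Gaussian law whose mean and covariance are convex combinations of those of $\bar\nu$ and $\nu_*(x)$, with weight $\min\{x/\delta,1\}$ on the latter. This policy is regular. The functions $a_\nu$ and $\KL(\nu\|\nu_*)$ are bounded uniformly in $\delta$, and the second vanishes outside $[0,\delta]$. By \eqref{eq:three} and Lemma \ref{lem:linear}(ii), $\|U^*-U^\nu\|=O(\delta)$. For small $\delta$ we therefore have $Q(0)=G_{\bar\nu}(U^\nu(0),p)<0$, that is, $J''(0)>0$.

(ii) Here constants may depend on $\gamma$ and $\bpi_0$. We have $Q_n>0$ and $\nu_{n+1}=\nu_{P_n,Q_n}$. By \eqref{eq:diff}, \eqref{eq:gibbs} and $F_Q\le-\beta$,
\[
-\A_{n+1}\delta_n=S_n:=G_{\nu_{n+1}}(U_n,P_n)-Q_n=\frac{F(P_n,Q_n)-F(P_n,\hat Q_n)}{a_{n+1}}\ge\frac{\beta R_n}{a_{n+1}}\ge0 .
\]
So $\delta_n\ge0$, $|\delta_n'|\le C\delta_n$ and $\sum_n\delta_n\le e_0$. Hence $U_n$ and $P_n$ are uniformly bounded, and so are $Q_n,R_n\in[0,\hat Q_n]$. Since $e^{-x}P_n$ is decreasing,
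\[
(e^T-1)P_n(x)\ge\int_x^{x+T}P_n(z)dz\ge T-2\|U_n\|.
\]
Taking $T$ large gives $P_n\ge c$. The explicit coefficients of $\nu_{P_n,Q_n}$ now yield $(|B_{n+1}|+\rho)/a_{n+1}\le CQ_n$. Consequently
\[
Q_{n+1}=G_{\nu_{n+1}}(U_{n+1},P_{n+1})\ge(1-C\delta_n)Q_n+S_n .
\]
Fix $x$. Since $\sum_n\delta_n(x)<\infty$ and $0<Q_n\le C$, this inequality gives $\inf_nQ_n(x)>0$ and $\sum_nS_n(x)<\infty$. So $a_n(x)$ is bounded, and $R_n(x)\to0$. By dominated convergence,
\[
e_n(x)\le C\int_0^\infty e^{-c|x-z|}R_n(z)dz\to0 .
\]
Dini's theorem gives local uniform convergence.

(iii) Let $E_n=\|e_n\|+\|e_n'\|+\|e_n''\|$, which is comparable to $p\|v_\gamma-J_n\|_{(2)}$. We have $|P_n-P^*|+|Q_n-Q^*|\le2E_n$. If $E_n$ is below a small constant, the bound on $Q^*$ in \eqref{eq:uniform} gives $Q_n\ge c(1+|P_n|)$. The function $Q_n=G_{\nu_n}(U_n,P_n)$ is bounded and locally Lipschitz, so $\I(\bpi_n)$ is defined and regular. Apply \eqref{eq:KLbound} with $\bar Q=Q_n$, and argue as for \eqref{eq:quad}. This gives $E_{n+1}\le CE_n^2$, and the claim follows by induction.
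\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
(i) By \eqref{eq:split} and \eqref{eq:constant}, $Q=1+(p-1)(1+\tau)e^{-\tau x}$. This is positive on $\R_+$ if and only if $p>\tau/(1+\tau)$. The supremum of $\tau$ over linear Gaussian policies is $k_0$, and it is not attained. So the condition holds for all of them exactly when $p\ge k_0/(1+k_0)$.

(ii) Let $\tau_0=\tau(\nu_0)\in(0,k_0)$, and let $\tau_{n+1}$ be the positive root of $T_{\tau_n}(s)=s+s^2$. Since $T_{\tau_n}\le g$, we have $\tau_{n+1}\le k_0$. We claim that, for each fixed $n$, $\omega_n\to\tau_n$ pointwise as $p\to\infty$.

This is clear for $n=0$. Assume it for $n$. The first estimate in \eqref{eq:cone} and the estimate \eqref{eq:Qhat} also hold for $n=0$, because $H_0$ is constant. By Lemma \ref{lem:linear}(i), $\Lambda/\psi_n(x)\to0$. So $\hat Q_n\to\infty$ and $P_n/\hat Q_n\to\tau_n/g(\tau_n)$ at every $x$. By \eqref{eq:tangent}, $g_{n+1}\to T_{\tau_n}$ at every $x$.

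Take $s=\tau_{n+1}$ in \eqref{eq:Z} and divide by $p-1$. The right side is uniformly bounded and tends to zero pointwise. Integrating from infinity, we get $(\tau_{n+1}-\omega_{n+1})\phi_{n+1}\to0$ by dominated convergence. As $\phi_{n+1}\ge e^{-k_0x}/k_0$, the claim follows.

Thus $J_n(0)\to-1/\tau_n$, while $v_\gamma(0)\to-1/k_0$ by \eqref{eq:Ustar} and Lemma \ref{lem:linear}(i). So $\liminf_{\gamma\to0}\Err_n\ge(k_0-\tau_n)/k_0^2$. Finally, $g''\ge c$ on $[0,k_0]$ and $g(k_0)=k_0+k_0^2$, so
\[
c(\tau_{n+1}-\tau_n)^2\le g(\tau_{n+1})-T_{\tau_n}(\tau_{n+1})=g(\tau_{n+1})-\tau_{n+1}-\tau_{n+1}^2\le C(k_0-\tau_{n+1}).
\]
It follows that
\[
(k_0-\tau_n)^2\le2(\tau_{n+1}-\tau_n)^2+2(k_0-\tau_{n+1})^2\le C(k_0-\tau_{n+1}).
\]
Iterating gives $k_0-\tau_n\ge\exp(-C2^n)$, which completes the proof.
\end{proof}

\end{document}
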